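# The cost of unbiased quantile estimation from subsamples of random size

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $X_1,X_2,\cdots$ be i.i.d. with $\alpha$ quantile $q$. An average of many subsample quantiles is eventually dominated by its bias, but the bias can be removed exactly if the subsample size $N$ is random. We determine when this is possible and what it costs, for distributions with a finite second moment and a positive density at $q$, allowing $N$ to be any randomized stopping time. For densities with modulus of continuity $\omega$, an unbiased estimator with finite variance and $E(N)<\infty$ exists if and only if $\int_0^1\omega(t)\,dt/t<\infty$. Even for infinitely differentiable densities, $N$ must be heavy tailed: a tail $O(m^{-3/2}\ell(m))$, with $\ell$ slowly varying, is compatible with finite variance if and only if $\sum 1/\{m\ell(m)\}<\infty$. For Lipschitz densities and $E(N)\le n$, the smallest worst-case relative loss of efficiency has exact order $(n\log n)^{-1/4}$. When $N$ is drawn independently of the data we also find the constant, which is attained by subagging a signed average of order statistics.

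## 1 Introduction

Let $X_1,X_2,\cdots$ be i.i.d. with distribution function $F$ and $\alpha$ quantile $q=q(F)$, where $0<\alpha<1$, and put $\sigma^2=\alpha(1-\alpha)$. Write $\widehat q_n(a)$ for the $\lceil na\rceil$-th order statistic of $X_1,\cdots,X_n$, and $\widehat q_n=\widehat q_n(\alpha)$. When $F$ has a smooth density with $f(q)>0$,

$$\widehat q_n=q+\frac1{nf(q)}\sum_{j=1}^n\{\alpha-I(X_j\le q)\}+R_n \tag{1}$$

with $R_n=O_p(n^{-3/4})$ (Bahadur, 1966; Kiefer, 1967). Knight and Bassett (n.d.) show how $R_n$ changes when quantiles from subsamples are combined, and they remark that averaging a large number of them is useful only while their bias remains small.

In regular cases the bias from a subsample of size $n$ is typically of order $1/n$, which limits us to $o(n)$ subsamples; see also Volgushev *et al.* (2019). No other function of $n$ observations removes the bias, since its expectation is a polynomial along mixtures of distributions and $q(F)$ is not (Bickel and Lehmann, 1969).

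We therefore let the subsample size be random. Let $\zeta$ be an independent source of randomness and $\mathcal G_m$ the $\sigma$-field generated by $\zeta,X_1,\cdots,X_m$. A *procedure* $(N,T)$ consists of an almost surely finite stopping time $N$ and a $\mathcal G_N$-measurable estimator $T$. It is *non-adaptive* if $N$ depends only on $\zeta$. If $E_F(T)=q(F)$ and $E_F(N)\le n$, we measure its loss of efficiency by

$$e_n(F)=\frac{nf^2(q)}{\sigma^2}\,\mathrm{Var}_F(T)-1.$$

A *modulus* is a continuous, concave, non-decreasing function $\omega\not\equiv0$ on $[0,\infty)$ with $\omega(0)=0$, such as $\omega_\gamma(t)=t^\gamma$ for $0<\gamma\le1$. Let $\mathcal F(\omega,M)$ contain those $F$ with $E(X_1^2)\le M$ that have a density on $|x-q|\le1/M$ satisfying

$$1/M\le f(x)\le M,\qquad |f(x)-f(q)|\le M\omega(|x-q|).$$

Let $\mathcal F(\omega)=\bigcup_M\mathcal F(\omega,M)$. Each $\mathcal F(\omega)$ contains the class $\mathcal S$ of distributions on $[0,1]$ with positive, infinitely differentiable densities. We give $\mathcal S$ the $C^\infty$ topology.

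The closest earlier work is that of Blanchet, Glynn and Pei (2019). Under smoothness conditions of Bahadur's type, they construct an unbiased quantile estimator with finite variance and finite expected sample size. They combine random truncation of a telescoping series (McLeish, 2011; Rhee and Glynn, 2015) with differences between full-sample and half-sample estimators (Blanchet and Glynn, 2015). Parts (a) of our Theorems 1 and 2 are straightforward refinements of that construction.

Our main contribution is a set of lower bounds for all procedures, together with a new construction that matches them to second order. To our knowledge, the only lower bound previously available for smooth densities is the first order bound $e_n(F)\ge0$ given by the inequality of Wolfowitz (1947). For the related problem of simulating one coin from another, Nacu and Peres (2005) and Holtz *et al.* (2011) connect the tail of $N$ with the smoothness of the target function. For quantiles, no amount of smoothness of $F$ permits a light tail.

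In section 2, we show that a Dini condition on $\omega$ is necessary and sufficient for unbiased estimation on $\mathcal F(\omega)$ with finite variance and finite $E(N)$. Section 3 gives an integral test for the tail of $N$ when the density is Hölder continuous of order $1/2$ or smoother. In section 4, we show for Lipschitz densities that the best worst-case $e_n(F)$ has order $(n\log n)^{-1/4}$, and we find the constant for non-adaptive procedures. Section 5 treats distributions without a regular density at $q$.

Throughout, $c$ and $C$ are positive constants whose values may change, and $\|\cdot\|$ is the $L_2$ norm. We write $S_N(g)$ for the sum of $g$ over the first $N$ observations. If $g$ has mean zero and $E(N)<\infty$, Wald's identity gives $\|S_N(g)\|^2=E(N)\|g\|^2$.

## 2 Removing the bias with subsamples; first order theory

Write $X_j=Q(U_j)$, where $Q$ is the quantile function and the $U_j$ are uniform. Let $\psi(u)=\alpha-I(u\le\alpha)$ and $\bar\psi_n=n^{-1}\sum_{j\le n}\psi(U_j)$. We need a mean square version of (1), in the manner of Duttweiler (1973).

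**LEMMA 1.** Suppose that $F\in\mathcal F(\omega,M)$, $|t|\le n^{1/8}$ and $a=\alpha+\sigma t/\sqrt n\in(0,1)$. Define $R_n(t)$ by

$$\widehat q_n(a)=q+\frac{a-\alpha+\bar\psi_n}{f(q)}+R_n(t).$$

Then, with $\delta_n=n^{-1/4}+\omega(n^{-1/2})$ and $C$ depending only on $\alpha,\omega,M$,

$$\|R_n(t)\|\le C(1+t^2)\,n^{-1/2}\delta_n .$$

If $\omega=\omega_1$, then also $|E[R_n(t)]|\le C(1+t^2)/n$.

*Proof.* Since $E[\widehat q_n^{\,2}(a)]\le nM$, we may assume that $n$ is large. Let $r=\lceil na\rceil$ and let $b_r$ be the density of $U_{(r)}$. The assumption on $f$ and Hoeffding's binomial inequality give, respectively,

$$\begin{aligned}|Q'(u)-1/f(q)|&\le C\omega(|u-\alpha|)&&\text{a.e. on }|u-\alpha|<M^{-2},\\ b_r(u)&\le Ce^{-cn}u(1-u)&&\text{on }|u-\alpha|\ge M^{-2}.\end{aligned}\tag{2}$$

Moreover, $E(U_{(r)}-\alpha)^4\le C(1+t^4)/n^2$ and $\omega(x)\le(1+x\sqrt n)\,\omega(n^{-1/2})$. Hence

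$$\left\|Q(U_{(r)})-q-\frac{U_{(r)}-\alpha}{f(q)}\right\|\le C(1+t^2)\,n^{-1/2}\omega(n^{-1/2}).$$

As $E(U_{(r)})=a+O(1/n)$, the bound on $E[R_n(t)]$ follows.

Let $Y$ count the $U_j\le\alpha$, and condition on $Y$. If $Y<r$, then $(U_{(r)}-\alpha)/(1-\alpha)$ is the $(r-Y)$-th smallest of $n-Y$ uniforms. If $Y\ge r$, then $(\alpha-U_{(r)})/\alpha$ is the $(Y-r+1)$-th smallest of $Y$ uniforms. Thus, on $|Y/n-\alpha|\le\sigma^2/2$,

$$\mathrm{Var}(U_{(r)}\mid Y)\le\frac{C(1+|r-Y|)}{n^2},$$

$$\left|E(U_{(r)}\mid Y)-\alpha-\frac{r-Y}n\right|\le\frac Cn+\frac{C|r-Y|\,|Y-n\alpha|}{n^2}.$$

The complementary event has exponentially small probability, and $(r-Y)/n=a-\alpha+\bar\psi_n+O(1/n)$. Therefore $\|U_{(r)}-a-\bar\psi_n\|\le C(1+t^2)n^{-3/4}$, which completes the proof. □

Split $2m$ observations into halves with sample quantiles $\widehat q_m^{(1)}$ and $\widehat q_m^{(2)}$, and define

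$$D_m=\widehat q_{2m}-\tfrac12\left(\widehat q_m^{(1)}+\widehat q_m^{(2)}\right).$$

The linear terms cancel, so $\|D_m\|\le Cm^{-1/2}\delta_m$.

Now fix $m$, put $m_j=2^jm$ for $j\ge0$, and take $p_j>0$ with $\sum p_j\le1$. With probability $p_j$, draw $2m_j$ new observations and set $\Xi=D_{m_j}/p_j$. With the remaining probability, set $\Xi=0$. The number $N_\Xi$ of observations used by this correction, and its second moment, satisfy

$$E(N_\Xi)=2\sum_jp_jm_j,\qquad E(\Xi^2)\le C\sum_j\frac{\delta_{m_j}^2}{p_jm_j}. \tag{3}$$

Since $\sum_j\|D_{m_j}\|<\infty$, telescoping gives $E(\Xi)=q-E(\widehat q_m)$.

All our lower bounds start from the following family. Take $F_0\in\mathcal S$ with quantile function $Q_0$, and describe a distribution by the density of $W_j=F_0(X_j)$. In this setting, functions of an observation are written in terms of $W_j$. Choose an interval $J=[\alpha-d,\alpha+d]\subset(0,1)$ and a smooth function $v$ with

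$$v=0\text{ on }J,\qquad\int_0^\alpha v=-1,\qquad\int_\alpha^1v=1.$$

For small $d$, we can make $\int v^2$ as close as we like to $1/\alpha+1/(1-\alpha)=\sigma^{-2}$. For small $|t|$, let $P_t$ correspond to the density $1+tv$. Its quantile on the original scale is $\theta(t)=Q_0(\alpha+t)$, and its score is $v_t=v/(1+tv)$. The likelihood ratio on $\mathcal G_N$ is

$$\Lambda(t)=\prod_{j\le N}\{1+tv(W_j)\},\qquad\text{with }(\log\Lambda)'=S_N(v_t),\quad|(\log\Lambda)''|\le CN. \tag{4}$$

**THEOREM 1.** Let $\omega$ be a modulus.

(a) If $\int_0^1\omega(t)\,dt/t<\infty$, then for all large $n$ there is a non-adaptive procedure with $E(N)\le n$ that is unbiased with finite variance on $\mathcal F(\omega)$. These procedures can be chosen so that $e_n(F)\to0$ uniformly on each $\mathcal F(\omega,M)$.

(b) If $\int_0^1\omega(t)\,dt/t=\infty$, then no procedure satisfies $E_F(T)=q(F)$, $E_F(T^2)<\infty$ and $E_F(N)<\infty$ for all $F\in\mathcal F(\omega)$.

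*Proof.* (a) The condition implies that $\Delta_m=\sum_j\delta_{m_j}\to0$. Take $T=\widehat q_m+\Xi$ with $p_j=2^{-j}\delta_{m_j}$. By (3), $E(N)=m(1+2\Delta_m)$ and $E(\Xi^2)\le C\Delta_m/m$. Choose the largest $m$ with $E(N)\le n$ and apply Lemma 1.

(b) Suppose that such a procedure exists. Consider the positive densities in the closure of $C^\infty[0,1]$ under the norm

$$\|f\|_\omega=\sup|f|+\sup_{x\ne y}\frac{|f(x)-f(y)|}{\omega(|x-y|)}.$$

They form a Baire space, on which $E_F(T^2)$ and $E_F(N)$ are finite. Both are lower semicontinuous, being suprema of expectations of bounded functions of $\zeta$ and finitely many observations. Hence both are bounded on a non-empty open set $\mathcal U$. Choose $F_0\in\mathcal U\cap\mathcal S$.

We perturb the density in the gaps of a Cantor set. Fix $j_0\le k$, and let $\mathcal C$ be the set of points $x=\sum_{j=j_0}^k\xi_j5^{-j}$ with $\xi_j\in\{0,2,4\}$. Let $\varphi$ be smooth and supported in $(0,1)$, with integral 1. Define

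$$b(\alpha+x)=\varepsilon\sum_{j=j_0}^k\omega(5^{-j})\sum_y\left\{\varphi(5^j(x-y)-1)-\varphi(5^j(x-y)-3)\right\},$$

where $y$ runs over the possible values of $\sum_{i<j}\xi_i5^{-i}$. The bumps have disjoint supports, so concavity of $\omega$ gives $\|b\|_\omega\le C\varepsilon$ uniformly in $k$. For $x\in\mathcal C$, put

$$t(x)=x+\int_\alpha^{\alpha+x}b=x+\varepsilon\sum_j\omega(5^{-j})\,5^{-j}I(\xi_j=2).$$

Fix $\varepsilon$ small and $j_0$ large. Then, for every $k$, the function $b$ is supported in $J$, and the density $1+b+t(x)v$ gives a member of $\mathcal U$ with quantile $Q_0(\alpha+x)$. Denote its expectation by $E_x$. Its likelihood ratio with respect to $1+b$ is $\Lambda(t(x))$.

Let $x_0<x_1<x_2$ be points of $\mathcal C$ that differ only in the $j$-th digit, and let $t_i=t(x_i)$. The $x_i$ are equally spaced, whereas $t_1=(1-\lambda)t_0+\lambda t_2$ with $\lambda=1/2+\varepsilon\omega(5^{-j})/4$. By unbiasedness,

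$$\left|E_{x_1}(T)-(1-\lambda)E_{x_0}(T)-\lambda E_{x_2}(T)\right|\ge c\,\omega(5^{-j})5^{-j}-C25^{-j}. \tag{5}$$

On the other hand, with $h=t_2-t_0=4\cdot5^{-j}$ and $Z(t)=|S_N(v_t)|+\sqrt N$,

$$|\Lambda(t_1)-(1-\lambda)\Lambda(t_0)-\lambda\Lambda(t_2)|\le C\sum_{i=0}^2\Lambda(t_i)\min\{1,h^2Z^2(t_i)\}. \tag{6}$$

This is trivial if $hZ(t_i)\ge1$ for every $i$. If $hZ(t_i)<1$ for some $i$, then (4) gives $|(\log\Lambda)'|\le CZ(t_i)$ and $\Lambda\le C\Lambda(t_i)$ on $[t_0,t_2]$. So $|\Lambda''|\le C\Lambda(t_i)Z^2(t_i)$ there, and (6) follows.

Combine (5) and (6) and average over the remaining digits. This gives

$$c\,\omega(5^{-j})\le C5^{-j}+\frac C{|\mathcal C|}\sum_{x\in\mathcal C}E_x\left[|T|\min\{5^j,5^{-j}Z^2(t(x))\}\right].$$

Now $\sum_j\min(5^j,5^{-j}z^2)\le Cz$ for $z\ge0$. By Wald's identity,

$$E_x[|T|Z(t(x))]\le C\{E_x(T^2)E_x(N)\}^{1/2}\le C.$$

Thus $\sum_{j=j_0}^k\omega(5^{-j})$ is bounded in $k$, contradicting the divergence of the integral. □

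In particular, a continuous positive density, which is more than enough for the asymptotic normality of $\widehat q_n$, is not enough for unbiased estimation with finite variance and finite $E(N)$.

## 3 How large the subsamples must be

The first lemma is the identity behind the inequality of Wolfowitz (1947). We prove it because we impose no regularity on the stopping rule.

**LEMMA 2.** Let $F$ be any distribution, $g$ a bounded function with $\int g\,dF=0$, and $dF_h=(1+hg)\,dF$. If $E_{F_h}(N)$ and $E_{F_h}(T^2)$ are bounded for small $|h|$, then $E_{F_h}(T)$ has derivative $E_F[TS_N(g)]$ at $h=0$.

*Proof.* Put $m=\lfloor h^{-2}\rfloor$ and $L_{h,k}=\prod_{j\le k}\{1+hg(X_j)\}$. For $k\le m$ we have $L_{h,k}^2\le CL_{2h,k}$. By the Cauchy–Schwarz inequality,

$$P_{F_h}(N>m)\le C\{P_F(N>m)P_{F_{2h}}(N>m)\}^{1/2}=o(1/m).$$

So $\{N>m\}$ contributes $o(h)$ to both $E_{F_h}(T)$ and $E_F(T)$. On $\{N\le m\}$,

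$$|T(L_{h,N}-1)/h|\le C\left(|S_N(g)|+\sqrt N\right)\cdot|T|(1+L_{h,N}).$$

Under $F$, the first factor is a fixed element of $L_2$, and the second, restricted to $\{N\le m\}$, is bounded in $L_2$. Hence $I(N\le m)\,T(L_{h,N}-1)/h$ is uniformly integrable. It converges pointwise to $TS_N(g)$. □

Suppose that $(N,T)$ is unbiased, with $E_F(N)$ and $E_F(T^2)$ bounded, on a neighbourhood of $F_0$ in $\mathcal S$. Let $\psi_t(u)=\alpha-I(u\le\alpha+t)$. Applying Lemma 2 at $P_t$ and differentiating the quantile, we obtain

$$E_t[TS_N(g)]=\theta'(t)\,E_t[\psi_t(W_1)g(W_1)] \tag{7}$$

for smooth $g$ with mean zero under $P_t$. By Wald's identity, (7) extends to all square integrable $g$ with mean zero.

We apply (7) to the high frequency part of the jump in $\psi_t$. Fix $K\ge2$. For large $\Omega$ and complex $z$, define

$$g_z(u)=\frac{\mathrm i}{d}\,I(u\in J)\sum_\lambda\frac{e^{\mathrm i\lambda(\alpha+z-u)}}{\lambda},\qquad\Gamma=\frac1d\sum_\lambda\frac1{\lambda^2}\sim\frac{1-1/K}{\pi\Omega},$$

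where $\lambda$ runs over the multiples of $\pi/d$ in $[\Omega,K\Omega]$. Every $g_z$ has mean zero under every $P_t$. For real $t$ and $s\ge0$, put $g_{t,s}=e^{\Omega s}g_{t+\mathrm is}$. Then

$$\int(\mathrm{Re}\,g_t)^2=\Gamma,\qquad\int|g_{t,s}|^2\le C/\Omega,\qquad\sup|g_{t,s}|\le C. \tag{8}$$

Also, for $|t'|\le d$,

$$\int\psi_{t'}g_t=\frac1d\sum_\lambda\frac{e^{\mathrm i\lambda(t-t')}-e^{\mathrm i\lambda(t+d)}}{\lambda^2}. \tag{9}$$

Give $t$ the density $\mu(t)=w^{-1}\cos^2(\pi t/2w)$ on $[-w,w]$, and write $\mathbb E=\int E_t(\cdot)\,\mu(t)\,dt$. Let $\|\cdot\|_t$ be the $L_2(P_t)$ norm, and put

$$\|\cdot\|_*^2=\frac1{2w}\int_{-w}^w\|\cdot\|_t^2\,dt.$$

The next lemma says that subsamples much smaller than $\Omega^2$ contribute almost nothing to the average of (7) when $g=g_t$.

**LEMMA 3.** Fix $V>\int v^2$, let $w$ be sufficiently small, and suppose that

(a) $E_t(N)\le\bar n$ for $|t|\le w$;

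(b) $B\in\mathcal G_N$ is contained in $\{N\le m\}$, and $y=\Omega/(Vm)\le w$;

(c) $Y_z=A+zA'$, where $A$ and $A'$ are $\mathcal G_N$-measurable, and $\|Y_{t+\mathrm is}I_B\|_t\le H$ for $|t|\le w$ and $0\le s\le y$.

Then, with constants depending only on $v,d,V,K$,

$$\begin{aligned}|\mathbb E[Y_tS_N(g_t)I_B]|\le{}&Ce^{-\Omega^2/(2Vm)}\,\|Y_{t+\mathrm iy}I_B\|_*\,\|S_N(g_{t,y})I_B\|_*\\&+CH\left\{(w\Omega)^{-3}(\bar n/\Omega)^{1/2}+e^{-cm}\right\}.\end{aligned}\tag{10}$$

*Proof.* The function $\Psi(z)=E_0[Y_zS_N(g_z)\Lambda(z)I_B]$ is entire, and the expectation in (10) is $\int_{-w}^w\mu\Psi$. On $B$,

$$|\Lambda(t+\mathrm is)|\le\Lambda(t)\exp\Big\{\frac{s^2}2\sum_{j\le m}v_t^2(W_j)\Big\}.$$

The sum is always at most $Cm$. By Hoeffding's inequality, it exceeds $Vm$ with $P_t$-probability at most $e^{-cm}$. Since $s\le w$ is small and $|S_N(g_{t+\mathrm is})|\le Cm$ on $B$, it follows that

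$$|\Psi(t+\mathrm is)|\le e^{Vms^2/2-\Omega s}\,\|Y_{t+\mathrm is}I_B\|_t\,\|S_N(g_{t,s})I_B\|_t+CHe^{-cm}.$$

By Cauchy's theorem, we may integrate $\mu\Psi$ along the other three sides of the rectangle with corners $\pm w$ and $\pm w+\mathrm iy$. On the top side, $|\mu|\le C/w$ and the exponent is $-\Omega^2/(2Vm)$. On the vertical sides, $|\mu(\pm w+\mathrm is)|\le Cs^2/w^3$, the exponent is at most $-\Omega s/2$, and $\|S_N(g_{t,s})\|_t^2\le C\bar n/\Omega$. Adding the three contributions gives (10). □

**THEOREM 2.** Let $\ell$ be positive, continuous and slowly varying on $[1,\infty)$.

(a) If $\sum_m1/\{m\ell(m)\}<\infty$, there is a non-adaptive procedure that is unbiased with finite variance on $\mathcal F(\omega_{1/2})$ and satisfies

$$P_F(N>m)=O\left(m^{-3/2}\ell(m)\right). \tag{11}$$

(b) Conversely, suppose that some procedure is unbiased, has finite variance, and satisfies (11) at every $F$ in a non-empty open subset of $\mathcal S$. The constant in (11) may depend on $F$. Then $\sum_m1/\{m\ell(m)\}<\infty$.

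*Proof.* We use two standard properties of slow variation (Bingham *et al.*, 1987, section 1.5):

$$\ell(x)/\ell(y)\le C\max(x/y,y/x)^{1/4},\qquad\sum_{i\le m}i^{-1/2}\ell(i)\le Cm^{1/2}\ell(m).$$

By the first, the series in the theorem converges if and only if $\sum_j1/\ell(2^j)$ does.

(a) Take $T=\widehat q_1+\Xi$ with $m=1$ and $p_j=c\,2^{-3j/2}\ell(2^j)$, and use (3).

(b) Replacing $\ell$ by $\max(\ell,1)$ does not affect convergence, so assume that $\ell\ge1$. As in Theorem 1, Baire's theorem gives a neighbourhood of some $F_0$ on which $E_F(T^2)$ and the constant in (11) are bounded. Fix $K=2$, $V>\int v^2$ and a small $w$, and let $\Omega^2=2^k$. By (7), (9) and the Riemann–Lebesgue lemma, for large $k$,

$$|\mathbb E[TS_N(g_t)]|\ge c/\Omega. \tag{12}$$

For martingale differences $\eta_j$, we have (Burkholder, 1973)

$$E\Big|\sum\eta_j\Big|^4\le CE\Big\{\sum E(|\eta_j|^2\mid\mathcal G_{j-1})\Big\}^2+C\sum E|\eta_j|^4.$$

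Together with (8) and (11), this gives

$$E_t|S_{N\wedge m}(g_{t,s})|^4\le C\left\{\frac{E_t(N\wedge m)^2}{\Omega^2}+\frac{E_t(N)}\Omega\right\}\le C\left\{\frac{m^{1/2}\ell(m)}{\Omega^2}+\frac1\Omega\right\}.$$

Let $B_j=\{2^{j-1}<N\le2^j\}$. The Cauchy–Schwarz inequality and (11) now yield

$$\|S_N(g_{t,s})I_{B_j}\|_t\le\frac{C\ell(2^k)^{1/2}}\Omega\times\begin{cases}2^{-(j-k)/8}&\text{if }j\ge k,\\2^{(k-j)/2}&\text{if }j<k.\end{cases}$$

Split the expectation in (12) according to the value of $N$. Lemma 3 with $Y_z=T$ shows that $\{N\le2^{\lceil3k/4\rceil}\}$ contributes $o(1/\Omega)$. For $\lceil3k/4\rceil<j<k$, apply Lemma 3 to $B_j$; the terms from the second line of (10) add up to $O(k\Omega^{-3})$. For $j\ge k$, apply the Cauchy–Schwarz inequality directly. With $a_j=\|TI_{B_j}\|_*$, we get for large $k$

$$\ell(2^k)^{-1/2}\le C\sum_ja_j\beta_{k-j},$$

where $\beta_i=2^{i/8}$ for $i\le0$ and $\beta_i=2^{i/2}\exp\{-2^i/(2V)\}$ for $i>0$. Since $\sum a_j^2\le\|T\|_*^2<\infty$ and $\sum\beta_i<\infty$, Young's inequality gives $\sum_k1/\ell(2^k)<\infty$. □

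**EXAMPLE 1.** On $\mathcal S$, the tail $m^{-3/2}(\log m)^p$ is attainable exactly when $p>1$. Taking $\ell=1$, every procedure that is unbiased with finite variance on $\mathcal S$ has $E_F(N^{3/2})=\infty$ for a dense set of $F$. In particular, $N$ has infinite variance at these distributions. The critical exponent $3/2$ is that of the squared remainder in (1). ◇

## 4 Second order theory: signed weights and subagging

Put $\kappa_n=(n\log n)^{-1/4}$. For Lipschitz densities, the correction used in Theorem 1 takes up a fraction of order $n^{-1/4}$ of the observations. To do better, we begin with a signed average of neighbouring sample quantiles, of the kind considered in section 4 of Knight and Bassett. They show that a normal weight function makes such an estimator as linear as possible.

We need instead a weight function that undoes normal smoothing up to a frequency of order $\sqrt{\log n}$. This device is familiar from deconvolution (Stefanski and Carroll, 1990) and from the estimation of non-smooth functionals (Lepski *et al.*, 1999). It enlarges the remainder, but shrinks the part of it that survives subagging, that is, averaging over all subsamples (Bühlmann and Yu, 2002).

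**THEOREM 3.** For all large $n$, there is a non-adaptive procedure, depending only on $n$ and $\alpha$, that is unbiased on $\mathcal F(\omega_1)$ and has $E(N)\le n$. These procedures can be chosen so that, for every $M$,

$$\limsup_{n\to\infty}\ \kappa_n^{-1}\sup_{F\in\mathcal F(\omega_1,M)}e_n(F)\le\left(\frac8{\pi\sigma}\right)^{1/2}.$$

*Proof.* Until the last paragraph of the proof, $n$ denotes the size of an initial sample. All bounds are uniform on $\mathcal F(\omega_1,M)$.

*The initial estimator.* Fix a small $\eta>0$ and put $L=(1/4-\eta)\log n$. Let $\chi$ be smooth and even, with $I_{[-1+\eta,1-\eta]}\le\chi\le I_{[-1,1]}$. Let $\nu$ be the real, even function with Fourier transform $\chi(\lambda/\sqrt L)e^{\lambda^2/2}$. Integration by parts gives $|t|^k|\nu(t)|\le C_kL^{(k+1)/2}e^{L/2}$. Hence, for every $k$,

$$\int(1+|t|)^k|\nu(t)|\,dt\le C_kn^{1/8-\eta/3}. \tag{13}$$

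Let $\nu_n$ be $\nu$ restricted to $|t|\le n^{1/8}$ and rescaled to have integral 1. By (13), $\int|\nu_n-\nu|$ tends to zero faster than any power of $1/n$. Define $\widetilde q_n$ and $\widetilde R$ by

$$\widetilde q_n=\int\widehat q_n(\alpha+\sigma t/\sqrt n)\,\nu_n(t)\,dt=q+\frac{\bar\psi_n}{f(q)}+\widetilde R.$$

Since $\nu_n$ is even, Lemma 1 and (13) give

$$\|\widetilde R\|\le Cn^{-5/8-\eta/3},\qquad|E(\widetilde R)|\le Cn^{-7/8-\eta/3}. \tag{14}$$

*The linear part of the remainder.* Let $h(u)=n\{E(\widetilde R\mid U_1=u)-E(\widetilde R)\}$. With the other observations fixed, $X_{(r)}$ moves with $X_1$ exactly when $X_1$ has rank $r$. So the increments of $nE(X_{(r)}\mid U_1=u)$ are $b_r(u)\,dQ(u)$.

Integrate this against $\nu_n$, with $r=r(t)=\lceil n\alpha+\sigma t\sqrt n\rceil$. By (2) and (13), replacing $dQ(u)$ by $du/f(q)$ causes an error $O(n^{-3/8})$ in total variation. Thus, uniformly in $u$,

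$$f(q)h(u)=\int P(U_{(r(t))}\le u)\,\nu_n(t)\,dt-I(u>\alpha)+\text{constant}+O(n^{-3/8}).$$

Let $\Phi$ be the standard normal distribution function. Then

$$\sup_x\left|P\left(U_{(r(t))}\le\alpha+\sigma x/\sqrt n\right)-\Phi(x-t)\right|\le C(1+|t|)/\sqrt n.$$

This follows from the Berry–Esseen theorem for the binomial distribution when $|x-t|\le\log n$, and from monotonicity otherwise.

The definition of $\nu$ gives $(\nu*\Phi)(x)-I(x>0)=G(\sqrt L\,x)$. Here $G$ is a fixed integrable function whose Fourier transform has modulus $\{1-\chi(\lambda)\}/|\lambda|$, so that $\int G^2\le1/\{\pi(1-\eta)\}$. Using $\int h=0$ to identify the constant, we obtain

$$f(q)h(u)=G\left(\sqrt{nL}\,(u-\alpha)/\sigma\right)+O(n^{-3/8}).$$

Put $\rho=\{\pi(1-\eta)\sigma\sqrt{nL}\}^{-1/2}$, which has order $\kappa_n$. Then

$$f(q)\|h\|\le\sigma\rho+o(\kappa_n),\qquad\int|h|=O(n^{-3/8}). \tag{15}$$

By (14) and (15),

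$$n\,\mathrm{Var}(\widetilde q_n)=\frac{\sigma^2}{f^2(q)}+\frac2{f(q)}\int\psi h+n\,\mathrm{Var}(\widetilde R)=\frac{\sigma^2}{f^2(q)}+o(\kappa_n).$$

*The correction.* Let $m=\lceil n^{5/4}\rceil$. From $m$ new observations, form $D=\widehat q_m-\bar q_m$, where $\bar q_m$ is the average of $\widetilde q_n$ over all subsets of size $n$.

This averaging multiplies the variance of the component of order $k$ in the Hoeffding (1948) decomposition by $\binom nk/\binom mk\le(n/m)^k$. Treating the components of $\widetilde R$ of orders $0$, $1$ and at least $2$ separately, we get

$$\sqrt m\,\|D\|\le\|h\|+\sqrt m\,|E(\widetilde R)|+\frac n{\sqrt m}\|\widetilde R\|+Cm^{-1/4}=\|h\|+o(\kappa_n).$$

Let $\xi$ be an independent Bernoulli variable with mean $p=n\rho/m$, and draw these $m$ observations only if $\xi=1$. Independently, form $\Xi$ as in section 2, with this $m$ and $p_j=nm_j^{-5/4}$. Then

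$$T=\widetilde q_n+\xi D/p+\Xi$$

is unbiased. By (3), both $E(N_\Xi)/n$ and $nE(\Xi^2)$ are $O(m^{-1/4})=o(\kappa_n)$. Therefore

$$E(N)=n\{1+\rho+o(\kappa_n)\},\qquad\mathrm{Var}(T)\le\frac{\sigma^2}{nf^2(q)}\{1+\rho+o(\kappa_n)\}.$$

Given a bound on $E(N)$, take the largest initial sample size that respects it. The loss of efficiency is at most $2\rho+o(\kappa_n)$, and $2\rho/\kappa_n\to\{8/(\pi\sigma)\}^{1/2}$ as $\eta\to0$. A diagonal argument in $\eta$ and $M$ completes the proof. □

The rate in Theorem 3 cannot be improved by assuming more smoothness, by localizing the problem, or by letting the data determine $N$.

**THEOREM 4.** Let $\mathcal U$ be a non-empty open subset of $\mathcal S$. For each large $n$, let $(N,T)$ be a procedure with $E_F(T)=q(F)$ and $E_F(N)\le n$ for all $F\in\mathcal U$. Then

$$\liminf_{n\to\infty}\ \kappa_n^{-1}\sup_{F\in\mathcal U}e_n(F)\ge c_\alpha,$$

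where $c_\alpha>0$ depends only on $\alpha$. For non-adaptive procedures, the bound holds with $c_\alpha=\{8/(\pi\sigma)\}^{1/2}$.

*Proof.* Suppose that $a>0$ and $\sup_{\mathcal U}e_n(F)\le a\kappa_n$ along a subsequence. We bound $a$ from below. Choose $F_0\in\mathcal U$ and let $w=n^{-1/3}$. After an affine change of $T$ and $\theta$, assume that $\theta(0)=0$ and $\theta'(0)=1$. The constants $C$ below do not depend on $a$ or $F_0$, provided $n$ is large enough.

*Step 1: $T$ is nearly linear.* For $|t|\le2w$, (7) and Wald's identity give

$$\|T-\theta(t)-\theta'(t)S_N(\psi_t)/n\|_t^2\le\theta'(t)^2\sigma^2a\kappa_n/n.$$

Now $\theta(t)=t+O(w^2)$. Also, $\psi_0-t$ has mean zero under $P_t$ and is within $O(w^{1/2})$ of $\theta'(t)\psi_t$ in $L_2(P_t)$. Hence

$$Y_t=T-t-\frac{S_N(\psi_0-t)}n=T-\frac{S_N(\psi_0)}n+t\left(\frac Nn-1\right)$$

satisfies, uniformly for $|t|\le2w$,

$$\|Y_t\|_t^2\le\{1+o(1)\}\,\sigma^2a\kappa_n/n. \tag{16}$$

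*Step 2: $N$ is nearly constant.* We integrate by parts as in the van Trees inequality (Gill and Levit, 1995). Let $\Sigma=\mu'(t)/\mu(t)+S_N(v_t)$. Both $\mu$ and $\mu'$ vanish at $\pm w$, and $-\mu(\log\mu)''=\pi^2/(2w^3)$. So, for any function $\phi$ with $|\phi|\le1$,

$$\begin{aligned}\mathbb E[Y_t\Sigma\phi(N)]&=-\mathbb E[(N/n-1)\phi(N)],\\ \mathbb E[\Sigma^2\phi^2(N)]&\le\mathbb E\Big[\phi^2(N)\sum_{j\le N}v_t^2(W_j)\Big]+\pi^2/w^2.\end{aligned}\tag{17}$$

(Integrate over $t$ with the data fixed when $\phi$ has finite support, and then use dominated convergence.)

Apply (17) with $2w$ in place of $w$ and $\phi(N)=(N-n)/(N+n)$. Let $\Delta$ be the corresponding expectation of $(N-n)^2/(N+n)$. By (16) and the Cauchy–Schwarz inequality, $\Delta^2\le Can\kappa_n(\Delta+w^{-2})$. Since $w^{-2}=o(n\kappa_n)$, and the wider density is at least $1/(4w)$ on $[-w,w]$,

$$\left\|\frac{N-n}{\sqrt{N+n}}\right\|_*^2\le Can\kappa_n. \tag{18}$$

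*Step 3: high frequencies.* Let $\Omega^2$ be a constant multiple of $n\log n$. By (7) and Wald's identity,

$$E_t[Y_tS_N(g_t)]=\theta'(t)\int\psi_tg_t-\frac{E_t(N)}n\int\psi_0g_t.$$

Both integrals are at most $2\Gamma$ in modulus, and $\mathbb E|N/n-1|\to0$ by (18). The oscillating terms in (9) average out because $w\Omega\to\infty$. Thus

$$\mathbb E[Y_tS_N(g_t)]=\{1+o(1)\}\Gamma. \tag{19}$$

Consider Lemma 3 with $m\ge n$, and put $x=\Omega^2/m$. We may take $H=C\Omega/n$. By (16) and (18), $\|Y_{t+\mathrm iy}I_B\|_*^2\le C(1+x)a\kappa_n/n$. So, for $B\subset\{N\le m\}$,

$$|\mathbb E[Y_tS_N(g_t)I_B]|\le Ce^{-x/(2V)}\left\{\frac{(1+x)a\kappa_n}n\right\}^{1/2}\|S_N(g_{t,y})I_B\|_*+O(n^{-2/3}). \tag{20}$$

*Step 4: arbitrary stopping rules.* Fix $d,v,V$ depending only on $\alpha$. Take $K=2$ and $\Omega^2=4Vn\log n$. By (20), the event $\{N\le2n\}$ contributes $o(1/\Omega)$ to (19).

Next let $B\subset\{N>m/2\}$ with $m\ge4n$. On $B$, write $S_N=(S_N-S_{2n})+S_{2n}$. By Wald's identity, (8) and (18), the first part has squared norm at most $Can\kappa_n/\Omega$.

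For the second part, Bernstein's inequality gives $|S_{2n}(g_{t,s})|^2\le Cn(\log n)/\Omega$ outside an event of probability $n^{-10}$, and $|S_{2n}(g_{t,s})|\le Cn$ always. Since $\|I_B\|_*^2\le Can\kappa_n/m$ by (18), we conclude that

$$\|S_N(g_{t,s})I_B\|_*^2\le C(1+x)\,an\kappa_n/\Omega. \tag{21}$$

For $m=4n,8n,\cdots$ up to $n\log n$, (20) and (21) bound the contribution of $\{m/2<N\le m\}$ by

$$C(1+x)e^{-x/(2V)}a\kappa_n\Omega^{-1/2}+O(n^{-2/3}).$$

The values of $x$ form a geometric sequence bounded below by $4V$. So these contributions total at most $Ca\kappa_n\Omega^{-1/2}+o(1/\Omega)$. For all the remaining values of $N$ together, (21) holds with $x\le C$, and the Cauchy–Schwarz inequality with (16) gives the same bound.

Hence (19) implies $c/\Omega\le Ca\kappa_n\Omega^{-1/2}$. Since $\Omega^{-1/2}=(4V)^{-1/4}\kappa_n$, we have $a\ge c_\alpha$.

*Step 5: non-adaptive procedures.* Fix a small $\eta>0$ and a large $K$. Choose $v$ with $\int v^2<V=(1+\eta)/\sigma^2$, and take

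$$\Omega^2=\tfrac14(1+\eta)^2Vn\log n.$$

Because $N$ is independent of the data, $\|S_N(g_{t,s})I_B\|_t^2\le CE(NI_B)/\Omega$ for events $B$ determined by $N$.

For $B=\{N\le(1+\eta)n\}$, the exponential factor in (20) is $n^{-(1+\eta)/8}$, so the contribution to (19) is $o(1/\Omega)$. For $B=\{(1+\eta)n<N\le Kn\}$, that factor is at most $n^{-1/(8K)}$, and $E(NI_B)=O(n\kappa_n)$ by (18). This contribution is also $o(1/\Omega)$.

Now let $B=\{N>Kn\}$ and $b=E(NI_B)$, and put $Z_1=\Sigma I_B$ and $Z_2=S_N(\mathrm{Re}\,g_t)I_B$. By (19) and (8),

$$\mathbb E(Y_tZ_2)=\{1+o(1)\}\Gamma,\qquad\mathbb E(Z_2^2)=b\Gamma.$$

With (16), these show that $b$ is at least of order $n\kappa_n$, so $w^{-2}=o(b)$. By (17),

$$|\mathbb E(Y_tZ_1)|\ge(1-1/K)\,b/n,\qquad\mathbb E(Z_1^2)\le\{1+o(1)\}Vb.$$

Finally, $\mathbb E(Z_1Z_2)=0$, because $v_t$ and $g_t$ have mean zero and disjoint supports. Bessel's inequality gives

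$$\{1+o(1)\}\,\mathbb E(Y_t^2)\ge\frac{(1-1/K)^2b}{Vn^2}+\frac\Gamma b\ge\frac{2(1-1/K)}n\left(\frac\Gamma V\right)^{1/2}.$$

Compare this with (16), and let $n\to\infty$, then $K\to\infty$ and $\eta\to0$. We obtain $a\ge\{8/(\pi\sigma)\}^{1/2}$. □

Every member of $\mathcal S$ has a neighbourhood inside some $\mathcal F(\omega_1,M)$. So, for large $M$, Theorems 3 and 4 give the minimax order of $e_n(F)$ on $\mathcal F(\omega_1,M)$, and the minimax constant among non-adaptive procedures.

## 5 Non-standard conditions

Knight and Bassett also allow the density to vanish or jump at $q$. Unbiased estimation remains possible in these cases, but not with both the variance and the expected sample size locally bounded. Part (a) below combines random truncation with confidence intervals of bounded length (Farrell, 1966). Part (b) is a sequential counterpart of the results of Hirano and Porter (2012).

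**THEOREM 5.** (a) There is a single procedure that is unbiased with finite variance at every $F$ whose $\alpha$ quantile is unique.

(b) Let $F$ be continuous with a unique $\alpha$ quantile $q$, and let $dF_h=[1+h\{\alpha-I(x\le q)\}]\,dF$. Suppose that some procedure is unbiased, with $E_{F_h}(N)$ and $E_{F_h}(T^2)$ bounded, for small $|h|$. Then the quantile function $Q$ has a finite derivative at $\alpha$.

*Proof.* (a) For $j\ge1$, let $\varepsilon_m^2=\log(4m^28^j)/(2m)$, and consider the intervals $[\widehat q_m(\alpha-\varepsilon_m),\widehat q_m(\alpha+\varepsilon_m)]$ for those $m$ at which they are defined. By Hoeffding's inequality, they all contain $q$ with probability at least $1-8^{-j}$. Their lengths tend to zero almost surely.

Let $T_j$ be the midpoint of the first interval shorter than $2^{-j}$, truncated to $[-j,j]$, and let $T_0=0$. For $j\ge|q|$, we have $E(T_j-q)^2\le4^{-j}+4j^28^{-j}$. So the estimator that equals $2^j(T_j-T_{j-1})$ with probability $2^{-j}$ is unbiased and square integrable.

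(b) By Lemma 2, $q(F_h)$ is differentiable at $0$. Also $q(F_h)=Q(u_h)$, where $u_h=\alpha+\sigma^2h+O(h^2)$ is continuous and strictly increasing in $h$. The conclusion follows. □

## 6 Final observations

Suppose that we average $k$ independent copies of the estimator in Theorem 3, with $F\in\mathcal F(\omega_1)$. For fixed large $n$, the average is asymptotically normal about $q$ as $k\to\infty$, and the sample variance of the copies gives a consistent standard error. There is no restriction on the number of subsamples, and no density needs to be estimated.

This has two unavoidable costs. The first is a loss of efficiency. For the median, the best non-adaptive procedure loses, in the worst case, the equivalent of

$$\{1+o(1)\}\,\frac4{\sqrt\pi}\,\frac{n^{3/4}}{(\log n)^{1/4}}$$

observations out of every $n$. The second is the size of the largest subsample. Take any procedure that is unbiased with finite variance on $\mathcal S$. By Example 1 and the Borel–Cantelli lemma, the sizes $N_1,N_2,\cdots$ of its copies satisfy $\limsup_kk^{-2/3}\max_{i\le k}N_i=\infty$ almost surely, for a dense set of $F$.

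The lower bounds apply equally to the intercept in quantile regression, since covariates independent of the response can be absorbed into $\zeta$. We have not proved matching upper bounds for regression. Nor have we determined whether adaptive stopping can reduce the constant in Theorem 3, although Theorem 4 shows that it cannot change the rate.

## References

Bahadur, R.R. (1966) A note on quantiles in large samples. *Annals of Mathematical Statistics.* **37**, 577-580.

Bickel, P.J. and Lehmann, E.L. (1969) Unbiased estimation in convex families. *Annals of Mathematical Statistics.* **40**, 1523-1535.

Bingham, N.H., Goldie, C.M. and Teugels, J.L. (1987) *Regular Variation.* Cambridge University Press.

Blanchet, J.H. and Glynn, P.W. (2015) Unbiased Monte Carlo for optimization and functions of expectations via multi-level randomization. *Proceedings of the 2015 Winter Simulation Conference.* 3656-3667.

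Blanchet, J.H., Glynn, P.W. and Pei, Y. (2019) Unbiased multilevel Monte Carlo: stochastic optimization, steady-state simulation, quantiles, and other applications. arXiv:1904.09929.

Bühlmann, P. and Yu, B. (2002) Analyzing bagging. *Annals of Statistics.* **30**, 927-961.

Burkholder, D.L. (1973) Distribution function inequalities for martingales. *Annals of Probability.* **1**, 19-42.

Duttweiler, D.L. (1973) The mean-square error of Bahadur's order-statistic approximation. *Annals of Statistics.* **1**, 446-453.

Farrell, R.H. (1966) Bounded length confidence intervals for the p-point of a distribution function, III. *Annals of Mathematical Statistics.* **37**, 586-592.

Gill, R.D. and Levit, B.Y. (1995) Applications of the van Trees inequality: a Bayesian Cramér-Rao bound. *Bernoulli.* **1**, 59-79.

Hirano, K. and Porter, J.R. (2012) Impossibility results for nondifferentiable functionals. *Econometrica.* **80**, 1769-1790.

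Hoeffding, W. (1948) A class of statistics with asymptotically normal distribution. *Annals of Mathematical Statistics.* **19**, 293-325.

Holtz, O., Nazarov, F. and Peres, Y. (2011) New coins from old, smoothly. *Constructive Approximation.* **33**, 331-363.

Kiefer, J. (1967) On Bahadur's representation of sample quantiles. *Annals of Mathematical Statistics.* **38**, 1323-1342.

Knight, K. and Bassett, G.W. (n.d.) Second order improvements of sample quantiles using subsamples. (manuscript)

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999) On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields.* **113**, 221-253.

McLeish, D. (2011) A general method for debiasing a Monte Carlo estimator. *Monte Carlo Methods and Applications.* **17**, 301-315.

Nacu, Ş. and Peres, Y. (2005) Fast simulation of new coins from old. *Annals of Applied Probability.* **15**, 93-115.

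Rhee, C.-H. and Glynn, P.W. (2015) Unbiased estimation with square root convergence for SDE models. *Operations Research.* **63**, 1026-1043.

Stefanski, L.A. and Carroll, R.J. (1990) Deconvoluting kernel density estimators. *Statistics.* **21**, 169-184.

Volgushev, S., Chao, S.-K. and Cheng, G. (2019) Distributed inference for quantile regression processes. *Annals of Statistics.* **47**, 1634-1662.

Wolfowitz, J. (1947) The efficiency of sequential estimates and Wald's equation for sequential processes. *Annals of Mathematical Statistics.* **18**, 215-230.
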